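# ROUNDING ERRORS AND EXPLAINED VARIANCE IN FAST ORTHOGONAL LOADINGS PARTIAL LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the accuracy of Goutis's regression-free partial least squares algorithm can be read from the table of explained variances. Up to factors polynomial in the dimensions, its mixed forward-backward error is at most the unit roundoff times a computable number which, in exact arithmetic, is an explicit function of that table. For every data set without breakdown, the bound is attained after most rotations of the data, to first order in the standard model of rounding. With more observations than predictors, we also bound the error by the loss of orthogonality plus a sharp term involving the *second* smallest singular value of the data. In a $16\times8$ example, double precision scores give $R^2\le 1/2$, although exact PLS fits all nearby data almost perfectly.

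**Key words and phrases:** Backward error, bidiagonalization, collinearity, loss of orthogonality.

## 1 Introduction

Goutis[1] showed that the multiple regression in the orthogonal loadings algorithm[2,3] can be omitted, because the latest score can stand in for the residual. He tried the resulting method on simulated data and left its stability undecided. We know of no error analysis of it. Other PLS algorithms have been compared experimentally[4,5]. Householder bidiagonalization is known to be stable, and Björck[6] conjectured the same for the orthogonal scores algorithm. The closest relative of Goutis's method is Ralha's one-sided reduction[7], whose instability was repaired by Barlow, Bosner and Drmač[8]. For Golub–Kahan bidiagonalization, backward errors have been bounded by the loss of orthogonality[9,10]. The idea that orthogonality is lost as an iteration converges comes from work on the Lanczos method[11] and on GMRES[12].

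PLS programs report the proportions $a_j$ and $d_j$ of the variances of $\mathbf X$ and $\mathbf y$ explained by the $j$th factor. This note shows that these numbers determine the error of the fast method, from above (Theorem 2.1) and from below (Theorem 2.2), in the sense described in the abstract. When the $d_j$ decrease, the error has the order
$$u\,\max_{j\ge2}\sqrt{\frac{d_1}{a_jd_j}},$$
where $u$ is the unit roundoff. We then find how much error can remain when the computed loadings are orthogonal (Theorems 2.3 and 2.4).

## 2 Rounding errors in the fast method

Let $\mathbf X$ be $n\times k$ and $\mathbf y$ be $n\times1$, both nonzero, and let $2\le r\le k$. Centering is allowed but not needed. Unmarked norms are Euclidean or Frobenius. The method starts from $\mathbf E_0=\mathbf X$ and $\mathbf t_0=\mathbf y$ and computes, for $i=1,\dots,r$,

$$\mathbf p_i=\mathbf E_{i-1}^T\mathbf t_{i-1}/\|\mathbf E_{i-1}^T\mathbf t_{i-1}\|,\tag{1}$$
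$$\mathbf t_i=\mathbf E_{i-1}\mathbf p_i,\tag{2}$$
$$\mathbf E_i=\mathbf E_{i-1}-\mathbf t_i\mathbf p_i^T.\tag{3}$$

It *breaks down* if the denominator in (1) vanishes. We call $(\mathbf p_1\dots\mathbf p_r)$ a *loading matrix* of the data if its columns are orthonormal and, with (2) and (3), each $\mathbf E_{i-1}^T\mathbf t_{i-1}$ is a multiple of $\mathbf p_i$. One always exists. Without breakdown it is the exact output, up to the signs of its columns.

We use the standard model[13], in which each arithmetic operation and square root has relative error at most $u$. We assume that the computation completes $r$ steps and that $u$ is below a suitable inverse polynomial in $n+k$. We write $a\lesssim b$ if $a/b$ is bounded by a fixed polynomial in $n+k$, and $a\asymp b$ if also $b\lesssim a$. The symbol $O(b)$ denotes a term of norm $\lesssim b$.

Let $\mathbf P$ hold the computed loadings. The *mixed forward-backward error* $\Delta$ is the infimum of the $\delta$ for which some data $(\tilde{\mathbf X},\tilde{\mathbf y})$ have a loading matrix $\tilde{\mathbf P}$ with
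$$\|\tilde{\mathbf X}-\mathbf X\|\le\delta\|\mathbf X\|,\qquad\|\tilde{\mathbf y}-\mathbf y\|\le\delta\|\mathbf y\|,\qquad\|\tilde{\mathbf P}-\mathbf P\|\le\delta.\tag{4}$$
Since $\tilde{\mathbf P}$ has orthonormal columns, the loss of orthogonality $\omega=\|\mathbf P^T\mathbf P-\mathbf I\|$ satisfies
$$\omega\lesssim\Delta\lesssim1.\tag{5}$$

For $1\le j<r$, let $\mathbf z_j=\sum_{i=1}^jb_{ij}\mathbf t_i$, with $b_{1j}=1$, be the least squares residual of $\mathbf t_1$ on $\mathbf t_2,\dots,\mathbf t_j$. Put
$$N_j=\|\mathbf X\|\|\mathbf z_j\|+\sum_{i=1}^j|b_{ij}|\,\|\mathbf t_i\|\|\mathbf E_i\|,\qquad D_j=\|\mathbf E_j^T\mathbf z_j\|.\tag{6}$$
We denote $\max_jN_j/D_j$ by $\Lambda$ when it is formed from the exact quantities, and by $\hat\Lambda$ when it is formed from the computed ones. It is infinite if some $D_j$ vanishes.

Finally, call a matrix $\mathbf M=(\mathbf m_0\dots\mathbf m_k)$ *admissible* if
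$$\mathbf m_i^T\mathbf m_l=0\qquad\text{whenever }i\le r-1\text{ and }l\ge i+2.\tag{7}$$
The first lemma is a general one.

**Lemma 2.1** *Let $\mathbf M$ be $n\times(k+1)$ with $n>k$, and let $s$ be its second smallest singular value. If the products in (7) have modulus at most $\eta$, there is an admissible $\tilde{\mathbf M}$ with $\|\tilde{\mathbf M}-\mathbf M\|\lesssim\min(\sqrt\eta,\eta/s)$.*

*Proof.* Let $\mathbf G=\mathbf M^T\mathbf M$. Set the entries in (7), and their transposes, to zero. Then add the multiple of $\mathbf I$ that restores the smallest eigenvalue of $\mathbf G$. The result $\mathbf J$ is positive semidefinite, and $\zeta=\|\mathbf G-\mathbf J\|_2\lesssim\eta$ by Weyl's inequality. Write $\mathbf M=\mathbf U\mathbf G^{1/2}$ with $\mathbf U^T\mathbf U=\mathbf I$. Then $\tilde{\mathbf M}=\mathbf U\mathbf J^{1/2}$ is admissible.

Let $(g_h^2,\mathbf v_h)$ and $(q_l^2,\mathbf w_l)$ be orthonormal eigenpairs of $\mathbf G$ and $\mathbf J$, with $g_h,q_l\ge0$ increasing and indexed from zero. The numbers
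$$A_{hl}=\mathbf v_h^T(\mathbf G^{1/2}-\mathbf J^{1/2})\mathbf w_l=(g_h-q_l)\mathbf v_h^T\mathbf w_l$$
satisfy $|A_{hl}|\le g_h+q_l$ and $(g_h+q_l)|A_{hl}|=|\mathbf v_h^T(\mathbf G-\mathbf J)\mathbf w_l|\le\zeta$. Hence $|A_{hl}|\le\sqrt\zeta$.

Also $A_{00}=0$, since $g_0=q_0$. If $s^2\ge2\zeta$, then $g_1,q_1\ge s/\sqrt2$, so all other $|A_{hl}|$ are at most $\sqrt2\,\zeta/s$. If $s^2<2\zeta$, the same bound follows from $|A_{hl}|\le\sqrt\zeta$. □

The remaining lemmas concern the steps (1)–(3). In proving upper bounds we scale so that $\|\mathbf X\|=\|\mathbf y\|=1$, and we replace each computed $\mathbf p_i$ by the exact normalisation of its computed numerator. This changes $\mathbf P$ by $O(u)$. The usual bounds for inner products[13] give, for some scalars $\alpha_i$,
$$\mathbf E_{i-1}^T\mathbf t_{i-1}=\alpha_i\mathbf p_i+O(u\|\mathbf E_{i-1}\|\|\mathbf t_{i-1}\|),\tag{8}$$
and they show that (2) and (3) hold up to $O(u\|\mathbf E_{i-1}\|)$.

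**Lemma 2.2** *The computed quantities satisfy*
$$\mathbf E_j^T\mathbf t_i=O(u\|\mathbf E_i\|\|\mathbf t_i\|)\quad(j>i\ge0),\qquad\mathbf t_j^T\mathbf t_i=O(u\|\mathbf E_i\|\|\mathbf t_i\|)\quad(j\ge i+2),\tag{9}$$
$$\mathbf E_j\mathbf p_l=-\sum_{m=l+1}^j(\mathbf p_m^T\mathbf p_l)\,\mathbf t_m+O(u)\qquad(1\le l\le j).\tag{10}$$

*Proof.* We have $\mathbf E_j=\mathbf E_{j-1}(\mathbf I-\mathbf p_j\mathbf p_j^T)+O(u\|\mathbf E_{j-1}\|)$, so $\|\mathbf E_j\|\le2\|\mathbf E_i\|$ for $j\ge i$. Together with (8) this gives the first part of (9) for $j=i+1$. Each later step applies an orthogonal projection to $\mathbf E_j^T\mathbf t_i$ and adds an error of the stated size. The second part follows from (2). Finally $\mathbf E_l\mathbf p_l=O(u)$, and summing (3) gives (10). □

**Lemma 2.3** *Suppose that $\omega\le1/2$. Let the columns of $\mathbf V$ be an orthonormal basis of the null space of $\mathbf P^T$, and put $\mathbf M=(\mathbf t_0\ \mathbf t_1\dots\mathbf t_r\ \ \mathbf E_r\mathbf V)$. Then $\mathbf M=(\mathbf y\ \ \mathbf X\mathbf Q)+O(u+\omega)$ for an orthogonal $\mathbf Q$, and for every admissible $\tilde{\mathbf M}$,*
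$$\Delta\lesssim u+\omega+\|\tilde{\mathbf M}-\mathbf M\|.$$

*Proof.* Let $\tilde{\mathbf P}=\mathbf P(\mathbf P^T\mathbf P)^{-1/2}=\mathbf P+O(\omega)$ and $\mathbf Q=(\tilde{\mathbf P}\ \ \mathbf V)=(\mathbf q_1\dots\mathbf q_k)$. The first claim follows from $\mathbf X=\sum_{i=1}^r\mathbf t_i\mathbf p_i^T+\mathbf E_r+O(u)$, because $\mathbf E_r\mathbf P=O(u+\omega)$ by (10).

Now take $\tilde{\mathbf y}=\tilde{\mathbf m}_0$ and $\tilde{\mathbf X}=\sum_{l\ge1}\tilde{\mathbf m}_l\mathbf q_l^T$. With loadings $\mathbf q_i$, the scores are $\tilde{\mathbf m}_i$ and $\tilde{\mathbf E}_i=\sum_{l>i}\tilde{\mathbf m}_l\mathbf q_l^T$. By (7), $\tilde{\mathbf E}_i^T\tilde{\mathbf m}_i$ is a multiple of $\mathbf q_{i+1}$ for $i<r$. So $\tilde{\mathbf P}$ is a loading matrix of these data. □

In exact arithmetic, let $\hat{\mathbf y}_j$ be the projection of $\mathbf y$ onto the span of $\mathbf t_1,\dots,\mathbf t_j$. Write
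$$a_j=\frac{\|\mathbf t_j\|^2}{\|\mathbf X\|^2},\qquad R_j=\frac{\|\hat{\mathbf y}_j\|}{\|\mathbf y\|},\qquad d_j=R_j^2-R_{j-1}^2,\qquad c_j=\sqrt{\frac1{d_j}+\frac1{d_{j-1}}},$$
with the conventions $R_0=0$ and $1/d_0=0$.

**Lemma 2.4** *If the exact algorithm does not break down, then $\mathbf z_j$ is proportional to $\hat{\mathbf y}_j$ and*
$$\Lambda=\max_{1\le j<r}\frac{c_{j+1}}{\sqrt{a_{j+1}}}\left[R_j+\sum_{i=1}^jc_i\,(R_j^2-R_{i-1}^2)\sqrt{1-a_1-\dots-a_i}\right].\tag{11}$$
*If moreover $d_1\ge\dots\ge d_r$, then $\Lambda\asymp\max_{2\le j\le r}\sqrt{d_1/(a_jd_j)}$.*

*Proof.* Scale as before. By (9) with $u=0$, non-adjacent members of $\mathbf t_0,\dots,\mathbf t_r$ are orthogonal, while $\mathbf t_{i-1}^T\mathbf t_i=\alpha_i>0$. The matrix $(\mathbf t_{i-1}^T\mathbf t_l)_{i,l=1}^r$ is therefore triangular and nonsingular, so $\mathbf t_1,\dots,\mathbf t_r$ are independent. The vector $\hat{\mathbf y}_j$ is nonzero and orthogonal to $\mathbf t_2,\dots,\mathbf t_j$, hence proportional to $\mathbf z_j$. If its last nonzero coefficient belonged to $\mathbf t_m$ with $m<j$, it would not be orthogonal to $\mathbf t_{m+1}$. Thus every $d_j$ is positive.

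The vectors $\mathbf v_i=\hat{\mathbf y}_i-\hat{\mathbf y}_{i-1}$ are orthogonal, with $\|\mathbf v_i\|^2=\mathbf y^T\mathbf v_i=d_i$. For $i\ge2$, the score $\mathbf t_i$ lies in the span of $\mathbf v_{i-1},\mathbf v_i$ and is orthogonal to $\mathbf y$. So $\mathbf t_i$ is proportional to
$$\boldsymbol\tau_i=\mathbf v_i/d_i-\mathbf v_{i-1}/d_{i-1},$$
and this also holds for $i=1$ with the second term omitted. Direct calculation gives
$$\|\boldsymbol\tau_i\|=c_i,\qquad\hat{\mathbf y}_j=\sum_{i=1}^j(R_j^2-R_{i-1}^2)\boldsymbol\tau_i,\qquad\boldsymbol\tau_{j+1}^T\hat{\mathbf y}_j=-1.$$
Since $\mathbf E_j^T\hat{\mathbf y}_j$ is a multiple of $\mathbf p_{j+1}$, its norm is $|\mathbf t_{j+1}^T\hat{\mathbf y}_j|=\sqrt{a_{j+1}}/c_{j+1}$. Also $\|\mathbf E_i\|^2=1-a_1-\dots-a_i$. The ratio $N_j/D_j$ is unchanged when $\mathbf z_j$ and its coefficients are rescaled, so (11) follows.

For decreasing $d_i$ we have $c_i\asymp d_i^{-1/2}$, $R_j\asymp\sqrt{d_1}$ and $R_j^2-R_{i-1}^2\le rd_i$. These give the last claim. □

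Thus the $b_{ij}$ in (6) are, up to a common factor, the coefficients of the regression that the fast method omits. Our two main theorems show that they govern its error.

**Theorem 2.1** *Every run of (1)–(3) in the standard model satisfies $\Delta\lesssim u\hat\Lambda$.*

*Proof.* We have $\hat\Lambda\ge1/2$. By (5) we may assume that $u\hat\Lambda$ is below any fixed inverse polynomial in $n+k$.

We first bound $\omega$. By (8) and (9), with $\gamma_j=b_{jj}\alpha_{j+1}$,
$$\mathbf E_j^T\mathbf z_j=\gamma_j\mathbf p_{j+1}+O(uN_j),\tag{12}$$
and so $|\gamma_j|\ge D_j/2$. Since $\mathbf z_j$ is orthogonal to $\mathbf t_2,\dots,\mathbf t_j$, (10) gives $\mathbf z_j^T\mathbf E_j\mathbf p_l=O(u\|\mathbf z_j\|)$ for $l\le j$. Multiplying (12) by $\mathbf p_l^T$ yields $|\mathbf p_l^T\mathbf p_{j+1}|\lesssim uN_j/D_j$. Hence $\omega\lesssim u\hat\Lambda$.

Next take $\mathbf M$ from Lemma 2.3 and let $2\le l\le k$. By (9), $\mathbf y^T\mathbf m_l=O(u)$. The product $\mathbf z_j^T\mathbf m_l$ is zero for $l\le j$. It is $\gamma_j+O(uN_j)$ for $l=j+1$, by (12), and $O(uN_j)$ for $l\ge j+2$, by (9). So the vectors
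$$\mathbf w_j=\big(\mathbf z_j-(\mathbf y^T\mathbf z_j)\mathbf y\big)/\gamma_j$$
are orthogonal to $\mathbf y$ and satisfy, with Kronecker's delta,
$$\mathbf w_j^T\mathbf m_l=\delta_{l,j+1}+O(u\hat\Lambda)\qquad(1\le j<r,\ \ 2\le l\le k).\tag{13}$$

Let $\boldsymbol\Pi_h$ be the orthogonal projection onto the span of $\mathbf t_0,\dots,\mathbf t_h$. For $1\le h<r$, put $\mathbf W=(\mathbf w_1\dots\mathbf w_h)$. By (13), $\mathbf W^T(\mathbf m_2\dots\mathbf m_{h+1})$ is within $1/2$ of $\mathbf I$. As $\|\mathbf M\|\lesssim1$, the matrix $\mathbf W$ has rank $h$ and smallest singular value $\gtrsim1$. Counting dimensions, $\mathbf y$ and the columns of $\mathbf W$ span the range of $\boldsymbol\Pi_h$. Therefore
$$\|\boldsymbol\Pi_h\mathbf m_l\|\lesssim|\mathbf y^T\mathbf m_l|+\|\mathbf W^T\mathbf m_l\|\lesssim u\hat\Lambda\qquad(l\ge h+2),\tag{14}$$
and the final bound also holds for $h=0$.

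Keep $\mathbf m_0$ and $\mathbf m_1$, and for $l\ge2$ put $\tilde{\mathbf m}_l=\mathbf m_l-\boldsymbol\Pi_{\min(l-2,r-1)}\mathbf m_l$. For $i<r$, the vector $\tilde{\mathbf m}_i$ lies in the range of $\boldsymbol\Pi_i$, and every $\tilde{\mathbf m}_l$ with $l\ge i+2$ is orthogonal to that range. So $\tilde{\mathbf M}$ is admissible, and the result follows from (14) and Lemma 2.3. □

A lower bound must depend on the coordinates, since very sparse data may produce no rounding errors at all. Normalise the exact vectors $\mathbf p_1$, $\mathbf t_j$ and $\mathbf z_j$, $1\le j<r$, and let $\mu$ be the smallest modulus of any of their entries.

Replacing the data by $(\mathbf U\mathbf X\mathbf V^T,\mathbf U\mathbf y)$, with $\mathbf U$ and $\mathbf V$ uniformly random orthogonal matrices, preserves $\Lambda$ and makes $\mu\gtrsim1$ with probability at least $0.99$. This follows by a union bound, because a coordinate of a uniform unit vector in $\mathbb R^m$ has modulus below $s$ with probability at most $s\sqrt m$. For centered data one may equally use rotations $\mathbf U$ that fix the constant vector.

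**Theorem 2.2** *Suppose that the exact algorithm does not break down. Then $\limsup_{u\to0}\Delta/u\lesssim\Lambda$ for all rounding errors allowed by the standard model. On the other hand,*
$$\liminf_{u\to0}\Delta/u\gtrsim\mu^2\Lambda\tag{15}$$
*if one suitably chosen multiplication has relative error $u$ and all other operations are exact. Inequality (15) also holds with probability at least $0.9$ if the relative errors are $u$ times independent uniform variables on $[-1,1]$.*

*Proof.* The upper bound follows from Theorem 2.1, since $\hat\Lambda\to\Lambda$.

For the lower bound, allow a single relative error $\xi$ in a multiplication, either within $\mathbf X\mathbf p_1$ or within $\mathbf E_i^T\mathbf t_i$ for some $i\ge1$. Put $\mathbf e=\mathbf E_1\mathbf p_1$ and $\omega_l=\mathbf p_1^T\mathbf p_l$ for $l\ge2$. Let $h_m$ be the component along $\mathbf p_1$ of the error committed in forming $\mathbf E_m^T\mathbf t_m$. From (1) and (3),
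$$\alpha_{m+1}\omega_{m+1}=\mathbf t_m^T\Big(\mathbf e-\sum_{l=2}^m\omega_l\mathbf t_l\Big)+h_m .$$
All quantities are smooth in $\xi$, and $\mathbf e$, $\omega_l$, $h_m$ vanish at $\xi=0$. To first order we may therefore use the exact scores. These satisfy $\alpha_{m+1}=\mathbf t_m^T\mathbf t_{m+1}$ and $\mathbf t_m^T\mathbf t_l=0$ for $l\ge m+2$, so
$$\mathbf t_m^T\sum_{l=2}^{j+1}\omega_l\mathbf t_l=\mathbf t_m^T\mathbf e+h_m+o(\xi)\qquad(1\le m\le j).$$
Multiply by $b_{mj}$ and sum over $m$. Since $\mathbf z_j$ is orthogonal to $\mathbf t_2,\dots,\mathbf t_j$ and $|\mathbf z_j^T\mathbf t_{j+1}|=D_j$, we obtain
$$\pm D_j\,\omega_{j+1}=\mathbf z_j^T\mathbf e+\sum_{m=1}^jb_{mj}h_m+o(\xi).\tag{16}$$

Choose $j$ with $N_j/D_j=\Lambda$. One of the terms of $N_j$ in (6) is at least $N_j/r$. If it is $\|\mathbf X\|\|\mathbf z_j\|$, put the error on the product $X_{ab}(\mathbf p_1)_b$, where $X_{ab}$ is an entry of largest modulus. The linear term in (16) then has modulus $|\xi X_{ab}(\mathbf p_1)_b(\mathbf z_j)_a|$. If it is $|b_{ij}|\|\mathbf t_i\|\|\mathbf E_i\|$, put the error on $(\mathbf E_i)_{ab}(\mathbf t_i)_a$, again at a largest entry. The linear term then has modulus $|\xi b_{ij}(\mathbf E_i)_{ab}(\mathbf t_i)_a(\mathbf p_1)_b|$. In both cases
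$$\Big|\frac{\partial\omega_{j+1}}{\partial\xi}\Big|_{\xi=0}\ge\frac{\mu^2\Lambda}{r\sqrt{nk}},$$
and (15) follows from (5).

With random errors, $\omega_{j+1}/u$ tends to a linear form in the uniform variables, one of whose coefficients is this derivative. Conditionally on the other variables, the form has modulus below a tenth of that of the coefficient with probability at most $0.1$. □

The error exhibited in Theorem 2.2 is visible as a loss of orthogonality. We now bound the part that is not visible in this way. Let $\sigma$ be the second smallest of the $k+1$ singular values of $(\mathbf y/\|\mathbf y\|\ \ \mathbf X/\|\mathbf X\|)$.

**Theorem 2.3** *If $n>k$, every run of (1)–(3) in the standard model satisfies*
$$\omega\lesssim\Delta\lesssim\omega+\min(\sqrt u,\,u/\sigma).$$

*Proof.* By (5) we need only the upper bound, and may assume $\omega\le1/2$. For the matrix $\mathbf M$ of Lemma 2.3, the products in (7) are $O(u)$ by (9). Its second smallest singular value $s$ is at least $\sigma-\beta$, where $\beta\lesssim u+\omega$. Lemmas 2.1 and 2.3 give $\Delta\lesssim u+\omega+\min(\sqrt u,u/s)$. If $\sigma\ge2\beta$, then $s\ge\sigma/2$ and we are done. Otherwise use $\sqrt u\le\sigma+u/\sigma\lesssim u+\omega+u/\sigma$. □

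To show that the extra term is needed we use an absorbed product, in the manner of Läuchli[14]. Let $\mathbf e_i$ be the coordinate vectors of $\mathbb R^8$, and consider the centered data
$$\mathbf X=\begin{pmatrix}\mathbf B\\-\mathbf B\end{pmatrix},\quad\mathbf y=\begin{pmatrix}\mathbf e_2\\-\mathbf e_2\end{pmatrix},\quad
\mathbf B=\begin{pmatrix}
1&1&0&0&0&0&1&1\\
\epsilon&0&0&0&0&0&0&0\\
\theta&0&0&0&0&0&0&\epsilon\\
0&\epsilon&2&0&0&0&0&0\\
0&0&\epsilon&2&0&0&0&0\\
0&0&0&\epsilon&2&0&0&0\\
0&0&0&0&\epsilon&2&0&0\\
1&1&0&0&0&0&-1&-1
\end{pmatrix}.\tag{17}$$

**Theorem 2.4** *Run (1)–(3) on (17) with $r=6$, in binary arithmetic without underflow, rounding to nearest and summing in the natural order. Let $\theta\le\epsilon\le1/32$ be powers of two with $\theta\epsilon=u/2$. Then*

(a) *$\omega=0$, $\sigma\asymp\epsilon$ and $\Delta\asymp u/\sigma$;*

(b) *if $\theta=\epsilon$, the regression of $\mathbf y$ on the computed scores has $R^2\le1/2$, whereas exact PLS on any data within relative distance $\delta$ of (17) has $1-R_6^2\lesssim(\epsilon+\delta/\epsilon)^2$.*

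*Proof.* Let $\mathbf x_l$ be the columns of $\mathbf X$. We have $\mathbf X^T\mathbf y=2\epsilon\mathbf e_1$. The product $\mathbf x_8^T\mathbf x_1=1+\theta\epsilon-1+1+\theta\epsilon-1$ is computed as zero, and every other operation is exact. The later numerators in (1) are thus $4\mathbf e_2,4\epsilon\mathbf e_3,\dots,4\epsilon\mathbf e_6$. Hence $\mathbf p_i=\mathbf e_i$, $\mathbf t_i=\mathbf x_i$ and $\omega=0$.

Setting $\epsilon=\theta=0$ changes $\mathbf B$ by at most $2\epsilon$ in spectral norm, and leaves two zero rows and six orthogonal rows of length 2. So the singular values of $\mathbf B$ satisfy $|s_i-2|\le2\epsilon$ for $i\le6$, and $s_7\le2\epsilon$. As $|\det\mathbf B|=32\epsilon^2$, we get $s_8\ge\epsilon/5$ and hence $\sigma\gtrsim\epsilon$. The matrix $(\mathbf y\ \ \mathbf X)$ has rank 8, and the third row of $(\mathbf e_2\ \ \mathbf B)$ has norm at most $2\epsilon$. Hence $\sigma\lesssim\epsilon$.

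Suppose that (4) holds with $\delta\le1$. The exact vectors
$$\tilde{\mathbf t}_1-\tilde{\mathbf t}_2=\mathbf x_1-\mathbf x_2+O(\delta),\qquad\tilde{\mathbf E}_6(\mathbf e_8-\mathbf e_7)=\mathbf x_8-\mathbf x_7+O(\delta)$$
are orthogonal. But $\mathbf x_1-\mathbf x_2$ and $\mathbf x_8-\mathbf x_7$ are $O(\epsilon)$ and have inner product $2\theta\epsilon$. Therefore $\theta\epsilon\lesssim\delta\epsilon+\delta^2$, so $\delta\gtrsim\theta\asymp u/\sigma$. With Theorem 2.3 this proves (a).

Now let $\theta=\epsilon$. The vector obtained by stacking $\mathbf e_2-\mathbf e_3$ on its negative is orthogonal to $\mathbf x_1,\dots,\mathbf x_6$ and has squared correlation $1/2$ with $\mathbf y$. So the computed $R^2$ is at most $1/2$.

For the perturbed data, divide by $\sqrt2$ so that the singular values $\tilde s_i$ are within $O(\delta)$ of the $s_i$. We may assume that $\delta/\epsilon$ is small, since otherwise the claim is trivial. For any loading matrix, $\tilde{\mathbf X}^T\tilde{\mathbf t}_i$ lies in the span of the first $i+1$ loadings. The span of the six scores therefore contains $(\tilde{\mathbf X}\tilde{\mathbf X}^T)^j\tilde{\mathbf y}$ for $1\le j\le6$. Hence the residual has norm at most $\|\pi(\tilde{\mathbf X}\tilde{\mathbf X}^T)\tilde{\mathbf y}\|$, where
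$$\pi(\lambda)=(1-\lambda/\tilde s_7^2)(1-\lambda/\tilde s_8^2)(1-\lambda/4)^4 .$$

We split $\tilde{\mathbf y}$ into three parts. Its part on the first six left singular vectors is $O(\|\tilde{\mathbf X}^T\tilde{\mathbf y}\|)=O(\epsilon)$, and there $|\pi|\lesssim\epsilon^{-4}\epsilon^4=1$. Its part on the seventh and eighth is annihilated by $\pi$. Its part orthogonal to the range of $\tilde{\mathbf X}$ is $O(\delta/\epsilon)$, because $\mathbf y=\mathbf X\mathbf B^{-1}\mathbf e_2$ and $\|\mathbf B^{-1}\|_2\le5/\epsilon$. This proves (b). □

## 3 Discussion

Good conditioning does not protect the fast method. Let $\mathbf X$ have full column rank and condition number $\kappa$, assume no breakdown, and let $\hat{\mathbf y}$ be the ordinary least squares fit. The conjugate gradient bound[15] states that $\|\hat{\mathbf y}-\hat{\mathbf y}_j\|\le2\big((\kappa-1)/(\kappa+1)\big)^j\|\hat{\mathbf y}\|$. Since $\mathbf E_j^T\hat{\mathbf y}=0$, we have $N_j/D_j\ge\|\hat{\mathbf y}_j\|/\|\hat{\mathbf y}-\hat{\mathbf y}_j\|$, and hence
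$$\Lambda\ge\frac12\Big(\frac{\kappa+1}{\kappa-1}\Big)^{r-1}-1 .$$
On the other hand, (11) is moderate as long as each factor explains an appreciable part of both variances. This is consistent with the favourable experience reported in [1].

The exponential growth on well conditioned data can be removed by reorthogonalising each loading against its predecessors with Householder reflections, so that $\omega\lesssim u$. By (10), relation (8) then holds with $\|\mathbf X\|$ in place of $\|\mathbf E_{i-1}\|$, which is all that the proof of Theorem 2.3 uses. For $n>k$ this gives $\Delta\lesssim\min(\sqrt u,u/\sigma)$. One collinearity among the response and the predictors is then harmless, however severe it is.

Two collinearities can spoil the fit itself. In IEEE double precision, take $\theta=\epsilon=2^{-27}$ in (17). With $\delta=0$, the estimates in the proof of Theorem 2.4 bound the exact residual by $513\,\epsilon\|\mathbf y\|$, so $R_6^2>1-10^{-10}$. The computed scores explain at most half of the variance, although the computed loadings are exactly orthonormal.

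We have not optimised the polynomial factors, and we have not analysed the original algorithm with its regression step. Theorem 2.2 is a first order statement within the standard model and concerns the loadings, so it does not by itself imply inaccurate predictions. Theorem 2.4 concerns actual floating point arithmetic and the fitted values.

## REFERENCES

1. C. Goutis, Working Paper 95-55, Universidad Carlos III de Madrid (1995).
2. H. Martens and T. Næs, *Multivariate Calibration*, Wiley, Chichester (1989).
3. I. S. Helland, *Commun. Statist. Simul. Comput.* **17**, 581–607 (1988).
4. M. Andersson, *J. Chemometrics* **23**, 518–529 (2009).
5. Å. Björck and U. G. Indahl, *J. Chemometrics* **31**, e2898 (2017).
6. Å. Björck, *SIAM J. Matrix Anal. Appl.* **35**, 279–291 (2014).
7. R. Ralha, *Linear Algebra Appl.* **358**, 219–238 (2003).
8. J. L. Barlow, N. Bosner and Z. Drmač, *Linear Algebra Appl.* **397**, 35–84 (2005).
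9. J. L. Barlow, *Numer. Math.* **124**, 237–278 (2013).
10. H. Li, G. Tan and T. Zhao, arXiv:2210.10297 (2022).
11. C. C. Paige, *Linear Algebra Appl.* **34**, 235–258 (1980).
12. A. Greenbaum, M. Rozložník and Z. Strakoš, *BIT* **37**, 706–719 (1997).
13. N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd edn, SIAM, Philadelphia (2002).
14. P. Läuchli, *Numer. Math.* **3**, 226–240 (1961).
15. Å. Björck, *Numerical Methods for Least Squares Problems*, SIAM, Philadelphia (1996).
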